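# Thompson Sampling in Near-Linear Time without Matrix Square Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling selects the best of $N$ candidates under one draw from a Gaussian process posterior. Forming that draw takes cubic time with Cholesky. Krylov methods take quadratic time per iteration, and their iteration count grows with the condition number. We show that the winning candidate can be sampled without forming the draw. For RBF, Matérn and rational quadratic kernels, with $n$ observations and arbitrary candidates in $d$ dimensions, our algorithm reaches total variation error $\delta$ in $N\cdot\mathrm{poly}(n,d,\log(N/\delta))$ operations. The noise level and the spacing of the candidates enter only through their logarithms, and no jitter or low-rank structure is assumed. The algorithm rests on a new property of Gaussian measures: among covariances that nearly agree on all small sets of coordinates, every orthant probability is within $\delta$ of a polynomial of degree $O(\log(N/\delta))$.

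## 1 Introduction

Many acquisition rules in Bayesian optimization are defined through posterior samples. Thompson sampling, the simplest, draws $x\sim\mathcal N(\mu,K)$ on $N$ candidates and queries $\arg\max_i x_i$. Covering a high-dimensional domain requires a large $N$, and the draw becomes the bottleneck.

Pleiss et al. [1] compute $K^{1/2}b$ by quadrature and multi-shift MINRES. This lowers the cost from $O(N^3)$ to $O(JN^2)$, where their bound on $J$ grows as the square root of the condition number. In their experiments, larger candidate sets lower the regret, and accurate draws outperform random features. This leaves a choice between accurate samplers of quadratic cost and approximate samplers of linear cost.

We show that Thompson sampling can be both accurate and near-linear. Our contributions are as follows:

- We prove a structure theorem for Gaussian orthant probabilities (Theorem 1). Under perturbations that are small on sparse vectors, they are stable in *relative* error and are exponentially close to low-degree polynomials. The bounds do not involve the condition number, and the perturbed covariance may have polylogarithmic rank.
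- We use it to remove the bias of low-rank sketches, by extrapolation and rejection (Theorem 2).
- We obtain Thompson sampling for standard kernels with near-linear cost in $N$, polynomial cost in $d$ and polylogarithmic cost in $1/\delta$ (Theorem 3). The dependence on $N$ is optimal up to logarithms, since the candidates must be read.
- We show that, under the Orthogonal Vectors hypothesis, an accurate full draw through any square root needs essentially quadratic time (Proposition 1).

## 2 Background

**The Thompson distribution.** Fix $\mu\in\mathbb R^N$. For a covariance $S$, let $\Gamma_i(S)$ be the probability that coordinate $i$ is the largest under $\mathcal N(\mu,S)$. We want to sample from $p_i=\Gamma_i(K)$ with small total variation (TV) error.

**Random features** replace $K$ by $\Phi\Phi^\top$, where $\Phi$ has $\ell\ll N$ columns [2, 3]. Their entrywise error is of order $\ell^{-1/2}$, and far smaller errors can change the winner. For example, let
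$$x_j=g_1\cos(2\pi j/N)+g_2\sin(2\pi j/N),$$
with $g_1,g_2,g_3$ independent standard normals. Now add $N^{-3/2}g_3$ to every tenth coordinate. Covariance entries move by at most $N^{-3}$, and the variance of each difference $x_i-x_j$ changes by a factor $1+O(1/N)$. Yet the probability that one of these coordinates wins rises from about $1/10$ to about $1/2$. Entrywise and pairwise accuracy at these levels is therefore insufficient.

**Conventions.** We count real arithmetic operations, including rounding, elementary functions and draws of uniform or normal scalars. A kernel evaluation costs $O(d)$. The standard Gaussian measure is $\gamma$, and $\circ$ is the entrywise product.

## 3 Thompson Sampling via Sketch Extrapolation

### 3.1 Sketches that Preserve Sparse Combinations

Say that $S$ is **$(s,\alpha)$-close** to $K$ if $S\succeq0$ and
$$|u^\top(S-K)u|\le\alpha\,u^\top Ku\quad\text{for every $u$ with at most $s$ nonzero entries.}$$
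These matrices form a convex set. An **$(s,\alpha,\beta)$-sketch** of width $\ell$ is a random matrix $S=\Phi\Phi^\top$, with $\Phi\in\mathbb R^{N\times\ell}$, such that:

1. $\mathbb E S=K$;
2. $\mathbb E(u^\top Su)^2\le3(u^\top Ku)^2$ for every $u$;
3. $S$ is $(s,\alpha)$-close to $K$ with probability at least $1-\beta$.

**Property 1 (Cost of sketching).** *Suppose that*
$$K=\sum_{q=1}^Q (U_{q1}U_{q1}^\top)\circ\cdots\circ(U_{qd}U_{qd}^\top),\tag{1}$$
*where the $U_{ql}$ are given and have at most $Z$ nonzero entries per row. For $\alpha,\beta\in(0,1)$, there is an $(s,\alpha,\beta)$-sketch whose width and cost per row are $\mathrm{poly}(Q,d,Z,s,1/\alpha,\log(N/\beta))$.*

Appendix A gives the construction.

### 3.2 Orthant Probabilities Are Nearly Polynomials

A sketch is typically singular, so a full draw from it has TV distance one from the target. Its orthant probabilities behave much better.

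**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\succ0$ be $N\times N$, let $b\in\mathbb R^N$, and let $\Lambda\ge\max(1,\log 2N)$. Write*
$$\Gamma(S)=\Pr_{x\sim\mathcal N(0,S)}[x_j\le b_j\text{ for all }j].$$
*There is a polynomial $\Psi$ in the entries of $S$, of degree at most $C\Lambda$, such that whenever $S$ is $(C\Lambda^3,\alpha)$-close to $K$ with $\alpha\le1/(C\Lambda^{20})$,*
$$\text{(a)}\quad|\Gamma(S)-\Gamma(K)|\le C\Lambda^{20}\alpha\,\Gamma(K)+e^{-\Lambda},\qquad\quad\text{(b)}\quad|\Gamma(S)-\Psi(S)|\le e^{-\Lambda}.$$

The proof (Appendix B) builds a randomized test for the event $x\le b$. The test reads a few coordinates exactly. It examines the others only through smooth functions, at a resolution set by their conditional standard deviations. A geometric lemma shows that $O(\Lambda^3)$ exact readings almost always suffice. Smoothness then controls high-order derivatives of the acceptance probability with respect to the covariance.

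### 3.3 Removing the Bias

Let $\bar S_m$ be the average of $m$ independent sketches. For a polynomial $\Psi$ of degree $D$, the expectation $\mathbb E\Psi(\bar S_m)$ is a polynomial in $1/m$ whose value at zero is $\Psi(K)$. Lemma 4 provides weights $c_m$, indexed by $m=O(D^4)$, that extrapolate to zero and satisfy $\sum|c_m|\le2$. Theorem 1(b) then gives
$$p_i\approx\sum_m c_m\,\mathbb E\,\Gamma_i(\bar S_m)$$
with exponentially small error.

Some weights are negative, so we sample from this expression by rejection. Each $\Gamma_i(\bar S_m)$ is the Gaussian measure of a low-dimensional polyhedron. Let $\mathrm{Est}_i(m)$ draw a fresh $\bar S_m$ and return a nearly unbiased estimate of $\Gamma_i(\bar S_m)$ with $1\%$ relative error (Lemma 5).

**Algorithm 1 (Sketch extrapolation).**

1. Draw a sketch $\Phi\Phi^\top$ and a standard normal vector $g$. Propose $i=\arg\max_j(\mu+\Phi g)_j$.
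2. Set $B=2\,\mathrm{Est}_i(1)$.
3. Set $U=\sum_m c_m\mathrm{Est}_i(m)$ and $V=\mathrm{Est}_i(1)$. With probability $U/(2B)$, return $i$. With probability $(V-U/2)/B$, go to step 1. Otherwise repeat step 3.

Theorem 1(a) ensures that these are valid probabilities outside a negligible event. If they are invalid, or a time limit is exceeded, the algorithm returns an arbitrary index.

### 3.4 Computational Complexity and Convergence Analysis

**Theorem 2.** *For $\delta\in(0,1/2)$, there are parameters with $s$, $1/\alpha$ and $\log(1/\beta)$ polynomial in $\log(N/\delta)$ such that the following holds for all $\mu$ and all $K\succ0$. Given independent $(s,\alpha,\beta)$-sketches of $K$ of width $\ell$, Algorithm 1 samples from $(p_i)$ with TV error at most $\delta$. It uses $\mathrm{polylog}(N/\delta)$ sketches and $N\cdot\mathrm{poly}(\ell,\log(N/\delta))$ further operations.*

See Appendix C for the proof. Neither the spectrum of $K$ nor the size of $\mu$ appears in the bound.

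### 3.5 Related Work

Pathwise sampling [3] has linear cost but inherits the error of its random features. Quadrature features [4] and sparse factorizations [5] achieve high accuracy, with costs exponential in the dimension. Fan and Pleiss [6] improve the choice of candidates, which is a complementary question. LITE [7] approximates the $p_i$ quickly by discarding correlations. We know of no earlier sampler that is simultaneously subquadratic in $N$, polynomial in $d$ and polylogarithmic in $1/\delta$.

The closest relatives of Theorem 1 are Nazarov's inequality [8] and the Gaussian comparison bounds of [9], whose softmax interpolation we use. A recent comparison [10] works with relative errors on pairwise contrasts. These results give additive errors that are polynomial in the perturbation. Our Lemma 1 is a small-measure counterpart of the bound on convex influence in [11]. Its use of Stein's identity to count active constraints comes from [12, 13].

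The sketch in Property 1 is a Gaussian version of known recursive tensor sketches [14, 15]. Well-conditioned extrapolation appears in [16], and Markov's polynomial inequality is applied at reciprocal integers in [17]. Lemma 5 is the standard splitting estimator, used for Gaussian polyhedra in [18]. Step 3 is a two-coin Bernoulli factory [19]. Chen et al. [20] use related factories for high-accuracy log-concave sampling from noisy queries.

## 4 Comparison with Square-Root Samplers

A **square-root sampler** chooses a matrix $R$, possibly random and rectangular, and outputs $Rz$ for an independent standard normal vector $z$. We include one product with $R^\top$ in its cost. Cholesky, the principal and preconditioned roots of [1], and random features all have this form.

The Orthogonal Vectors hypothesis states that for every $\zeta>0$ there is a $c$ for which the following problem has no randomized $O(M^{2-\zeta})$-time algorithm: given two lists of $M$ vectors in $\{0,1\}^{c\log M}$, decide whether some pair, one from each list, is orthogonal. In the standard model it follows from randomized SETH [21]. We assume it in the sampler's model of computation.

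**Proposition 1.** *Under this hypothesis, for every $\zeta>0$ there is a $C$ with the following property. No square-root sampler of cost $O(N^{2-\zeta})$ has TV error at most $N^{-C}$ from $\mathcal N(0,K+I)$ for all RBF kernel matrices $K$ in dimension $C\log N$.*

The error here is measured after averaging over $R$. The proof (Appendix E) reduces to the known hardness of accurate kernel sums [22, 23].

## 5 Applications

### 5.1 Posterior Sampling for Bayesian Optimization

Let $k$ be a unit-variance RBF, Matérn or rational quadratic kernel on $\mathbb R^d$. Its shape parameter is fixed and its lengthscales are arbitrary. Condition the process on $n$ observations with noise variance $\sigma^2\in(0,1]$. Let $t_1,\dots,t_N$ be the candidates, and let $h\in(0,1]$ be a given bound with $2-2k(t_i,t_j)\ge h^2$ for $i\ne j$.

**Theorem 3.** *For all such inputs, all observed values and all $\delta\in(0,1/2)$, the maximizer of an exact posterior draw over the candidates can be sampled with TV error $\delta$ in*
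$$N\cdot\mathrm{poly}\Big(n,\ d,\ \log\frac{N}{\delta\sigma h}\Big)$$
*operations.*

See Appendix D for the proof. Over $H$ rounds, the resulting optimizer can be coupled to exact Thompson sampling so that all queries agree with probability at least $1-H\delta$. Guarantees for the exact method therefore transfer, up to this failure probability.

### 5.2 Probabilities of Maximality

Entropy-based acquisition rules use the $p_i$ themselves [7]. With the sketches of Appendix D, Theorem 1(a) shows that a single sketch of width $\mathrm{poly}(n,d,1/\eta,\log(N/\delta\sigma h))$ reproduces every $p_i\ge\delta$ within a factor $1\pm\eta$, with probability $1-\delta$. Lemma 5 then estimates any one of them to relative error $O(\eta)$ in near-linear time. The width stays polynomial even for a grid with exponentially many points.

## 6 Discussion

Sampling the Thompson choice takes near-linear time, although producing the underlying draw through a square root conditionally takes quadratic time.

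**Advantages and disadvantages.** The method tolerates extreme ill-conditioning and needs no fast matrix multiplication. However, it returns only the winner, so it does not replace [1] for whitening or Gibbs sampling. Its polynomial factors have large exponents. We make no claim of a practical speedup, and we have not analyzed rounding errors. It remains open whether the same complexity is possible for a general covariance accessed only through its entries.

## A Constructing the Sketch

We prove Property 1. Consider one term of (1), and let $u_l(i)$ be row $i$ of its $l$th factor $U_l$. Define
$$\phi_0(i)=1,\qquad\phi_l(i)=G_l\big(\phi_{l-1}(i)\otimes u_l(i)\big),$$
where $G_l$ has $\ell_0$ rows and independent $\mathcal N(0,1/\ell_0)$ entries. We generate only the columns that are used, so each level costs $O(NZ\ell_0^2)$ plus sorting. Let $S_l$ be the Gram matrix of the vectors $\phi_l(i)$, and let $M_l=S_{l-1}\circ U_lU_l^\top$.

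Given the earlier levels, $u^\top S_lu$ is distributed as $(u^\top M_lu)\chi^2_{\ell_0}/\ell_0$. This gives unbiasedness. Also, $u^\top M_lu$ is a sum of quadratic forms in $S_{l-1}$, one for each column of $U_l$. Minkowski's inequality and induction give condition 2 with constant $(1+2/\ell_0)^d$, which is at most $3$ when $\ell_0\ge2d$.

A Gaussian matrix with $O(\eta^{-2}(s+\log(1/\beta')))$ rows preserves squared norms on a fixed $s$-dimensional subspace within $1\pm\eta$, with probability $1-\beta'$ [24]. Take $\eta=\alpha/(2d)$ and $\beta'=\beta/(QdN^s)$. Then, with probability $1-\beta$,
$$(1-\eta)M_l\preceq S_l\preceq(1+\eta)M_l$$
on every set of at most $s$ indices, for all levels and terms. Entrywise multiplication by a positive semidefinite matrix preserves this order, so the total distortion is at most $1\pm\alpha$. Concatenating the vectors $\phi_d(i)$ over the $Q$ terms preserves all three conditions. ∎

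## B Proof of Theorem 1

### B.1 Shrinking a Polyhedron

**Lemma 1.** *Let $\Omega=\{x:a_j^\top x\le b_j,\ j\le N\}$, with all $a_j\neq0$. Suppose that $\gamma(\Omega)\ge e^{-\Lambda}$, where $\Lambda\ge\max(1,\log2N)$. There is a set $J$ of at most $\Lambda+1$ constraints such that, with $\rho_j=\mathrm{dist}(a_j,\mathrm{span}\{a_i:i\in J\})$,*
$$\gamma\{x:a_j^\top x\le b_j-\rho_j/(24\Lambda)\text{ for all }j\}\ge e^{-O(\Lambda^3)}.$$

*Proof.* We use Talagrand's inequality [25] in the form $W_2^2(\gamma,\gamma(\cdot\mid E))\le2\log(1/\gamma(E))$.

**Step 1: choosing $J$.** Let $c$ be the mean of $\gamma(\cdot\mid\Omega)$. It is interior to $\Omega$, and $\|c\|^2\le2\Lambda$. Rescale each constraint so that $b_j-a_j^\top c=1$. This does not change the claim.

Take $m$ linearly independent normals, with Gram–Schmidt lengths $r_1,\dots,r_m$. Conditionally on $\Omega$, their slacks $b_j-a_j^\top x$ are nonnegative with mean one. They therefore sum to at most $2m$ with probability at least $1/2$. This simplex has volume at most $(2e)^m$, and under $\gamma$ the slacks have density at most $(2\pi)^{-m/2}/\prod r_i$. Hence
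$$\textstyle\prod_i r_i\le2e^\Lambda(2.17)^m.$$
The case $m=1$ gives $\|a_j\|\le5e^\Lambda$. Now add constraints to $J$ one at a time while some $\rho_j$ exceeds $6$. Since $6/2.17>e$, this stops with $|J|\le\Lambda+1$.

Let $\Omega_0=\Omega-c=\{x:a_j^\top x\le1\}$. Cauchy–Schwarz gives $\gamma(E\pm c)\ge e^{-\|c\|^2}\gamma(E)^2$ for every measurable $E$. Thus $\gamma(\Omega_0)\ge e^{-4\Lambda}$. Because every $\rho_j\le6$, it suffices to prove
$$\gamma\big((1-\tfrac1{4\Lambda})\Omega_0\big)\ge e^{-O(\Lambda^3)}.\tag{2}$$

**Step 2: distance to a smaller copy.** Let $v(y)$ be $y$ minus its Euclidean projection onto $\Omega_0$. This map is Lipschitz and piecewise affine. Almost everywhere, its derivative is the orthogonal projector $P_y$ onto the span of the normals active at the projected point. Moreover $P_yv(y)=v(y)$. For $x\sim\gamma$ and $t\in[1,2]$, put
$$D(t)=\mathbb E\|v(tx)\|^2,\qquad M(t)=\mathbb E\,\mathrm{rank}\,P_{tx}.$$
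Talagrand's inequality gives $D(1)\le8\Lambda$. Gaussian integration by parts gives
$$\tfrac12D'(t)=\mathbb E\langle v(tx),x\rangle=tM(t).\tag{3}$$

For a set $A$ of constraints, let $P_A$ project onto the span of their normals. Then
$$\sum_A(2N)^{-|A|}\,\mathbb E e^{\|P_Ax\|^2/4}\le\Big(1+\frac{\sqrt2}{2N}\Big)^N\le e.$$
Each $P_{tx}$ equals some $P_A$ with $|A|=\mathrm{rank}\,P_{tx}$. Jensen's inequality therefore gives
$$\mathbb E\|P_{tx}x\|^2\le4\Lambda M(t)+4.$$

Applying Cauchy–Schwarz in (3) yields $M^2\le D(4\Lambda M+4)$, so $M\le1+8\Lambda D$. Hence $D'\le4+32\Lambda D$. At $t=1+1/\Lambda$, Grönwall's inequality gives
$$D(t)=O(\Lambda),\qquad M(t)=O(\Lambda^2),\qquad\mathbb E\|P_{tx}x\|^2=O(\Lambda^3).$$

**Step 3: from distance to measure.** Fix this $t$. By Markov's inequality, on a set $E$ of measure at least $1/4$ the quantities $\|v(tx)\|^2$, $\mathrm{rank}\,P_{tx}$ and $\|P_{tx}x\|^2$ are all at most four times their means. For $\kappa\in(0,1)$, consider the map
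$$x\mapsto x-(1-\kappa)\,v(tx)/t.$$
It preserves the projection onto $\Omega_0/t$ and scales the displacement from that projection by $\kappa$. It is therefore injective, with Jacobian $\kappa^{\mathrm{rank}P_{tx}}$. On $E$ it raises $\|x\|^2$ by at most
$$2\|P_{tx}x\|\|v(tx)\|+\|v(tx)\|^2=O(\Lambda^2).$$
So the image of $E$ has measure at least $\kappa^{O(\Lambda^2)}e^{-O(\Lambda^2)}$. Each point $x'$ in this image satisfies
$$a_j^\top x'\le1-\tfrac1{2\Lambda}+5e^\Lambda\kappa\cdot O(\sqrt\Lambda).$$
Choosing $\kappa=e^{-C\Lambda}$ with $C$ large proves (2). ∎

### B.2 A Randomized Membership Test

Return to the setting of Theorem 1. For a large constant $C_0$ and a small constant $c_0$, set
$$L=\lceil C_0\Lambda\rceil,\quad T=2L,\quad\Lambda_1=3L^2,\quad s_0=2(\Lambda_1+4),\quad\epsilon=c_0L^{-9}.$$
Let $\rho_j(I)$ be the standard deviation of $x_j$ given $x_I$ under $\mathcal N(0,K)$. A *softmax choice* among a list of logits selects each with probability proportional to its exponential.

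On input $x\in\mathbb R^N$, the test starts with $I=\emptyset$ and runs up to $T$ rounds. Its *transcript* records all sets and choices made. Each round has four steps.

1. Find the first set $I'$, in a fixed order, of at most $s_0$ coordinates for which this round raises a flag with conditional probability at most $1/2$. The probability is computed for $x\sim\mathcal N(0,K)$, given $x_I$ and the transcript so far. If there is no such set, **give up**. Otherwise add $I'$ to $I$.
2. If $x_j>b_j$ for some $j\in I$, **reject**.
3. For $j\notin I$, put $z_j=(x_j-b_j)/(\epsilon\rho_j(I))$. Make a softmax choice among the $z_j$ and an extra logit $L$. If an index is chosen, **reject**.
4. Make a softmax choice among the $z_j$ and an extra logit $-L$. If the extra logit is chosen, **accept**. Otherwise **flag** the chosen index and add it to $I$.

After $T$ flags the test gives up. It is used only in the analysis and is never run.

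If $x\le b$, each round rejects with probability at most $Ne^{-L}$. Otherwise each round accepts with probability at most $e^{-L}$. Let $A(S)$ and $G(S)$ be the probabilities that this fixed test accepts and gives up when $x\sim\mathcal N(0,S)$. Then
$$|\Gamma(S)-A(S)|\le G(S)+TNe^{-L}.\tag{4}$$

A partial or complete transcript $\tau$ determines the current set $I$, and $|I|\le T(s_0+1)=O(L^3)$. Its probability on input $x$ has the form
$$F_\tau(x)=\chi_\tau(x_I)\,w_\tau(x).\tag{5}$$
Here $\chi_\tau$ is a measurable indicator that accounts for steps 1 and 2. The function $w_\tau$ is a product of at most $2T$ softmax probabilities with affine logits, so it is log-concave.

**Lemma 2.** $G(K)\le2e^{-L}$.

*Proof.* By the rule in step 1, the probability of $T$ flags is at most $2^{-T}\le e^{-L}$.

At the start of a round, let $W=\mathbb E[w_\tau\mid x_I]$. For fixed $x$, the sequence of flags determines the transcript up to that point. So at most $TN^T$ such transcripts have $\chi_\tau=1$. The probability of ever reaching a state with $W<e^{-\Lambda_1}$ is therefore at most
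$$\sum_\tau\mathbb E\big[\chi_\tau W\,\mathbf 1\{W<e^{-\Lambda_1}\}\big]\le TN^Te^{-\Lambda_1}\le e^{-L}.$$
It remains to show that a suitable $I'$ exists whenever $W\ge e^{-\Lambda_1}$.

Fix $x_I$, and write the other coordinates as affine functions of a standard Gaussian vector. Its law given the transcript is the log-concave measure $\nu=w_\tau\gamma/W$. Let $r\ge0$ be minimal such that
$$\Omega=\{x_j\le b_j+r\text{ for all }j\notin I\}$$
has $\nu(\Omega)\ge1/10$. By continuity, either $r=0$ or $\nu(\Omega)=1/10$.

Let $\Omega'$ be the polyhedron on which, in every factor of $w_\tau$, no logit exceeds the chosen one by more than $\Lambda_1+3$. On $\Omega'$ we have $w_\tau\ge e^{-O(L^3)}$, and outside it we have $w_\tau\le e^{-3}W$. Since $w_\tau\le1$,
$$\gamma(\Omega\cap\Omega')\ge(1/10-e^{-3})W\ge e^{-\Lambda_1-3}.$$

This intersection has at most $(2T+1)N$ nonconstant constraints, each involving at most two coordinates. Apply Lemma 1 with parameter $\Lambda_1+3$. Let $I'$ contain the coordinates involved in the selected constraints, so that $|I'|\le s_0$. Define
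$$\Omega^t=\{x_j\le b_j+r+t\rho_j(I\cup I')\text{ for all }j\notin I\},\qquad\theta=\frac1{24(\Lambda_1+3)}.$$
Each $\rho_j(I\cup I')$ is at most the corresponding distance in Lemma 1. Therefore $\gamma(\Omega^{-\theta}\cap\Omega')\ge e^{-O(L^6)}$, and hence $\nu(\Omega^{-\theta})\ge e^{-O(L^6)}$.

Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\log\nu(\Omega^t)$ is concave in $t$. It is also nonpositive. Its slope on $[-\theta/2,\infty)$ is thus $O(L^6/\theta)=O(L^8)$. For $c_0$ small enough,
$$\nu(\Omega^{3L\epsilon})\le e^{1/5}\,\nu(\Omega^{-3L\epsilon}).\tag{6}$$

Outside $\Omega^{3L\epsilon}$, either step 2 rejects or some $z_j>3L$. A flag then has probability at most $e^{-2L}$. Two cases remain.

- If $r>0$, then (6) gives $\nu(\Omega^{3L\epsilon})\le e^{1/5}/10\le1/5$.
- If $r=0$, then (6) gives $\nu(\Omega^{3L\epsilon}\setminus\Omega^{-3L\epsilon})\le1/5$. Inside $\Omega^{-3L\epsilon}$ all $z_j\le-3L$, so a flag has probability at most $Ne^{-2L}$.

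In both cases the flag probability is at most $1/5+Ne^{-2L}\le1/2$. ∎

### B.3 Differentiating in the Covariance

Let $s=T(s_0+1)+2$, and let $S$ be $(s,\alpha)$-close to $K$ with $\alpha\le1/3$. Put $\Delta=S-K$ and $K_t=K+t\Delta$. For $t\in[0,1)$, the matrix $K_t$ is positive definite and $(s,\alpha)$-close to $K$.

**Lemma 3.** *Let $f(t)$ be $A(K_t)$ or $G(K_t)$. There is an absolute constant $C_1$ such that, with $\eta=C_1L^{20}\alpha$,*
$$|f'(t)|\le\eta\,(f(t)+e^{-L}),\qquad|f^{(L+1)}(t)|\le\eta^{L+1}\qquad(0\le t<1).$$

*Proof.* Fix $t$ and a complete transcript $\tau$ with final set $I$. Write $\mathbb E_t$ for expectation under $\mathcal N(0,K_t)$, and use the coordinates
$$\xi=(K_t)_{II}^{-1/2}x_I,\qquad r_j=\frac{x_j-\mathbb E_t[x_j\mid x_I]}{\rho_j(I)}\quad(j\notin I).$$
Under $K_t$, the vector $\xi$ is standard normal and independent of $r$.

Each new coordinate is a functional $u^\top x$ supported on $I$ and at most one other index. It satisfies $u^\top K_tu\le1+\alpha$, so $u^\top Ku\le2$. Any two such functionals are supported on a common set of at most $s$ indices. Closeness therefore bounds every entry of $\Delta$ in the new coordinates by $2\alpha$.

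We next bound the $r$-derivatives of (5) at fixed $\xi$. The factor $\chi_\tau$ is constant. A softmax probability $\pi_o$ from any round satisfies
$$\partial_{r_j}\pi_o=\kappa_j\,\pi_o(\mathbf 1\{o=j\}-\pi_j).$$
Here $0\le\kappa_j\le1/\epsilon$, because $\rho_j$ decreases as $I$ grows. Differentiating a degree-$p$ monomial in these probabilities produces monomials of degree at most $p+1$. Summed over $j$, their absolute values total at most $2p/\epsilon$ times the original monomial. By induction,
$$\sum_{j_1,\dots,j_q}|\partial_{r_{j_1}}\cdots\partial_{r_{j_q}}F_\tau|\le\big(2(2T+q)/\epsilon\big)^qF_\tau.\tag{7}$$

By the heat equation, the $m$th derivative in $t$ of the Gaussian density is obtained by applying $(\frac12\sum\Delta_{ab}\partial_a\partial_b)^m$ to it. Expand this operator in the new coordinates. Move the $r$-derivatives onto $F_\tau$ by integration by parts. The $\xi$-derivatives produce Hermite polynomials, which satisfy $|\mathrm{He}_q(y)|\le(|y|+\sqrt q)^q$. With (7) and the binomial theorem, this gives
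$$\Big|\frac{d^m}{dt^m}\mathbb E_tF_\tau\Big|\le\alpha^m\,\mathbb E_t\Big[\Big(\|\xi\|_1+s\sqrt{2m}+\frac{4(T+m)}\epsilon\Big)^{2m}F_\tau\Big].\tag{8}$$

Let $R=\max_{|I|\le s}\|(K_t)_{II}^{-1/2}x_I\|$. Summing over sets gives $\mathbb E_te^{R^2/4}\le(3N)^s=e^{O(L^4)}$. For $m\le L+1$, the base of the power in (8) is at most $Y=\sqrt s\,R+O(L^{10})$, which does not depend on $\tau$.

Sum (8) over the transcripts counted by $f$. Their probabilities $F_\tau(x)$ sum to at most one. Since $(\mathbb E_tY^{2m})^{1/(2m)}=O(L^{10})$, the second bound follows. For the first, take $m=1$. The event $R\le L^3$ contributes $O(\alpha L^{20})f(t)$. Its complement has probability at most $e^{O(L^4)-L^6/4}$, and by Cauchy–Schwarz contributes $O(\alpha L^{20})e^{-L}$. ∎

**Proof of Theorem 1.** Choose $C$ large enough that $s\le C\Lambda^3$ and $\eta\le1/e$. Lemmas 2 and 3, with Grönwall's inequality, give
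$$G(K_t)\le5e^{-L},\qquad|A(K_t)-A(K)|\le2\eta\,(A(K)+e^{-L}).$$
The function $A$ is smooth on positive definite matrices. Let $\Psi$ be its degree-$L$ Taylor polynomial at $K$, which does not depend on $S$. Taylor's theorem along the segment and Lemma 3 give $|A(K_t)-\Psi(K_t)|\le e^{-L}$.

By (4), $|\Gamma(K_t)-A(K_t)|\le(TN+5)e^{-L}$. For large $C_0$ and $C$, both claims follow with $K_t$ in place of $S$. Finally, $S$ has positive diagonal, so the boundary of the orthant is null under $\mathcal N(0,S)$. Hence $\Gamma(K_t)\to\Gamma(S)$ as $t\to1$. ∎

## C Proof of Theorem 2

**Lemma 4.** *Let $m_0=4D^2$. In $\mathrm{poly}(D)$ time one can find weights $c_m$, for $m_0\le m\le m_0^2$, such that $\sum|c_m|\le2$ and $\sum c_mP(1/m)=P(0)$ for every polynomial $P$ of degree at most $D$.*

*Proof.* Every point of $[0,1/m_0]$ is within $m_0^{-2}$ of a node $1/m$. On this interval, Markov's polynomial inequality gives $\|P'\|_\infty\le2D^2m_0\|P\|_\infty$. Hence
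$$\|P\|_\infty\le\max_m|P(1/m)|+\tfrac12\|P\|_\infty,$$
and so $|P(0)|\le2\max_m|P(1/m)|$. Linear programming duality yields the weights, and solving the program finds them. ∎

**Lemma 5.** *Let $S=\Phi\Phi^\top$, where $\Phi$ has $\ell$ columns and distinct rows. Suppose that $\Gamma_i(S)\ge e^{-\Lambda}$, with $\Lambda\ge\max(1,\log2N)$. In $N\cdot\mathrm{poly}(\ell,\Lambda,1/\eta,\log(1/\beta))$ operations one can compute an estimate of $\Gamma_i(S)$ in $[0,1]$ that has bias at most $\beta$, and has relative error at most $\eta$ with probability $1-\beta$.*

*Proof.* We use polynomial-time log-concave sampling [26]. Suppose a convex set in $\mathbb R^\ell$ contains a given ball of radius $r\le1$ whose center has norm at most $R$. Then $\gamma$ restricted to the set can be sampled to TV error $\beta'$ with $\mathrm{poly}(\ell,R,\log(1/(r\beta')))$ operations and membership tests.

Define
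$$M(g)=\max_{j\ne i}\,(\mu+\Phi g)_j-(\mu+\Phi g)_i,\qquad\Omega_r=\{g:M(g)\le r\}.$$
Then $\gamma(\Omega_0)=\Gamma_i(S)$, and $M(g)$ has no atoms. By Step 1 of Lemma 1, $\Omega_0$ contains a ball of radius $e^{-\Lambda}/5$ centered within $\sqrt{2\Lambda}$ of the origin. The ellipsoid method finds a ball of half that radius. Each separation or membership test costs $O(N\ell)$. We can therefore sample from every $\Omega_r$ with $r\ge0$.

First assume that these samples are exact. Put $r_0=\infty$. Let $r_{j+1}$ be the larger of zero and the empirical median of $M$ on samples from $\Omega_{r_j}$, and stop at zero. With polynomially many samples, the following holds with probability $1-\beta/3$: every ratio $\gamma(\Omega_{r_{j+1}})/\gamma(\Omega_{r_j})$ is at least $1/3$, and all but the last are at most $2/3$. There are then $O(\Lambda)$ levels, and we return zero if this limit is exceeded.

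Estimate each ratio by a frequency from fresh independent samples, and multiply the estimates. Given the levels, the product is unbiased. By Hoeffding's inequality, polynomially many samples give relative error $\eta$ with probability $1-\beta/3$. Finally, choose $\beta'$ so that the sampling errors total at most $\beta/3$. ∎

**Proof of Theorem 2.** Let $\Lambda$ be a large constant times $\log(N/\delta)$. With $C$ from Theorem 1, set
$$s=\lceil C\Lambda^3\rceil+1,\quad\alpha=\frac1{200C\Lambda^{20}},\quad\beta=e^{-4\Lambda},\quad D=\lceil C\Lambda\rceil.$$

The quantity $\Gamma_i(S)$ is an orthant probability for the differences $(x_j-x_i)_{j\ne i}$. Their covariance is linear in $S$ and positive definite at $S=K$. A combination of $s-1$ differences involves at most $s$ coordinates. Theorem 1 therefore applies to each $\Gamma_i$.

Call $i$ *heavy* if $p_i\ge200e^{-\Lambda}$. For every close $S$, part (a) gives $\Gamma_i(S)\in(1\pm0.01)p_i$ when $i$ is heavy, and $\Gamma_i(S)=O(e^{-\Lambda})$ otherwise.

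Limit each loop to $O(\Lambda)$ iterations and each estimate to the time bound of Lemma 5. This gives the stated cost. We analyze an idealized run in which each sketch is conditioned to be close. Each estimate for a heavy index is also conditioned, given its sketches, to have error at most $1\%$. This changes the output law by at most $\mathrm{poly}(\Lambda)\beta$.

Let $\bar K$ be the mean of a conditioned sketch. By convexity, $\bar K$ and every $\bar S_m$ are close to $K$. Condition 2 and Cauchy–Schwarz give
$$|u^\top(\bar K-K)u|\le O(\sqrt\beta)\,u^\top Ku\quad\text{for all }u.$$
By Pinsker's inequality, $|\Gamma_i(\bar K)-p_i|=O(\sqrt{N\beta})=O(e^{-\Lambda})$.

Let $\Psi_i$ be the polynomial from part (b), expanded around $\bar K$. Consider a product of $j\ge1$ entries of $\bar S_m-\bar K$. Its expectation is a linear combination, with coefficients independent of $m$, of the terms
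$$m(m-1)\cdots(m-a+1)/m^j,\qquad 1\le a\le j/2.$$
Indeed, $a$ counts the distinct sketches in a term of the expansion, and each must appear at least twice. So $\mathbb E\Psi_i(\bar S_m)$ is a polynomial in $1/m$ of degree at most $D$, with constant term $\Psi_i(\bar K)$. Lemma 4 and part (b) now give
$$\sum_mc_m\,\mathbb E\Gamma_i(\bar S_m)=p_i\pm O(e^{-\Lambda}).\tag{9}$$

Step 1 proposes $i$ with probability $q_i=\mathbb E\Gamma_i(\bar S_1)$. Suppose $i$ is heavy. Every estimate lies in $(1\pm0.021)p_i$. Since $\sum c_m=1$ and $\sum|c_m|\le2$, we have $U\in(1\pm0.05)p_i$. The probabilities in step 3 are thus valid, and each iteration ends the inner loop with probability $V/B\ge0.4$.

Without its cutoff, the inner loop accepts with probability $\mathbb EU/(2\,\mathbb EV)$, whatever the value of $B$. Lemma 5 and (9) give
$$\mathbb EV=q_i\pm O(\beta),\qquad\mathbb EU=p_i\pm O(e^{-\Lambda}).$$
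One pass through the outer loop therefore returns a heavy $i$ with probability
$$q_i\,\frac{\mathbb EU}{2\,\mathbb EV}=\frac{p_i}2\pm O(e^{-\Lambda}).$$
The other indices have total probability $O(Ne^{-\Lambda})$ under both $p$ and $q$. Each pass succeeds with probability about $1/2$, so the cutoffs are reached with probability $O(e^{-\Lambda})$. The total TV error is $O(Ne^{-\Lambda})\le\delta$. ∎

## D Proof of Theorem 3

**Lemma 6.** *For the kernels of Section 5.1 and $\tau\in(0,1/2)$, every kernel matrix is entrywise within $\tau$ of a matrix of the form (1). The values $Q$ and $Z$ and the cost per row are $\mathrm{poly}(d,\log(1/\tau))$.*

*Proof.* Absorb the lengthscales into the points, and let $\lambda$ be a large constant times $\log(2d/\tau)$. In one dimension,
$$e^{-(x-y)^2}=\frac2{\sqrt\pi}\int e^{-2(x-c)^2}e^{-2(y-c)^2}\,dc.$$
Replace the integral by its Riemann sum over $c\in\lambda^{-1/2}\mathbb Z$. By Poisson summation the error is $e^{-\Omega(\lambda)}$. Setting the feature $e^{-2(x-c)^2}$ to zero when $|x-c|>\sqrt\lambda$ adds an error of the same form and leaves $O(\lambda)$ nonzero features per point. Multiplying over the $d$ coordinates handles the RBF kernel at any scale.

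At distance $r$, the Matérn and rational quadratic kernels with shape $\nu$ are
$$\mathbb E\,e^{-\nu r^2/(2W)}\quad\text{and}\quad\mathbb E\,e^{-Wr^2/(2\nu)},\qquad W\sim\mathrm{Gamma}(\nu,1).$$
Substitute $W=e^u$. The integrands are analytic in $|\mathrm{Im}\,u|\le\pi/4$ and decay at least exponentially there, uniformly in $r$. For such functions the trapezoid rule with step $1/\lambda$ has error $e^{-\Omega(\lambda)}$ [27, Thm. 5.1]. Keeping the nodes with $|u|=O(\lambda)$ gives a positive combination of $O(\lambda^2)$ RBF kernels, with total weight $O(1)$. ∎

**Proof of Theorem 3.** Let $K$ be the joint prior covariance of the noisy observations (block $o$) and the candidate values (block $*$). Compute the posterior mean $\mu$ and the matrix $K_{*o}K_{oo}^{-1}$ directly, in $N\cdot\mathrm{poly}(n,d)$ operations. The posterior covariance is
$$\Sigma=EKE^\top,\qquad E=[\,-K_{*o}K_{oo}^{-1},\ I\,],\qquad\|E\|\le1+\sqrt{Nn}/\sigma^2.$$

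Form $K'$ by approximating the kernel as in Lemma 6, keeping the observation noise, and adding $\tau I$. A nonnegative diagonal matrix is one more term of the form (1), so Property 1 applies to $K'$. The matrix $\Sigma'=EK'E^\top$ is positive definite, and
$$\|\Sigma'-\Sigma\|\le\|E\|^2(N+n+1)\tau.$$

If $u$ has $s$ nonzero entries, then $E^\top u$ has at most $s+n$. Thus an $(s+n,\alpha,\beta)$-sketch $\Phi\Phi^\top$ of $K'$ gives an $(s,\alpha,\beta)$-sketch of $\Sigma'$, with factor $E\Phi$. By Theorem 2, we can sample the maximizer of $\mathcal N(\mu,\Sigma')$ with error $\delta/2$.

It remains to compare the two maximizers. Couple $x=\mu+\Sigma^{1/2}z$ and $x'=\mu+\Sigma'^{1/2}z$. Since $\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|$, we have $\mathbb E\|x-x'\|^2\le N\|\Sigma-\Sigma'\|$.

In the kernel's feature space, the posterior precision is at most $(1+n/\sigma^2)I$. Each difference $x_i-x_j$ therefore has standard deviation at least $h'=h\sigma/\sqrt{n+1}$. For any $\rho>0$, the maximizers agree unless some $|x_i-x_j|\le2\rho$ or $\|x-x'\|>\rho$. This has probability at most
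$$\frac{N^2\rho}{h'}+\frac{N\|\Sigma-\Sigma'\|}{\rho^2}.$$
Take $\rho=\delta h'/(4N^2)$. The bound is then at most $\delta/2$ for a value of $\tau$ with $\log(1/\tau)=O(\log((N+n)/(\delta\sigma h)))$. Property 1, Lemma 6 and Theorem 2 give the stated cost. ∎

## E Proof of Proposition 1

Suppose that $Rz$ is within TV distance $\delta$ of $\mathcal N(0,K+I)$. Fix $u\ne0$, and put
$$v=u^\top(K+I)u,\qquad Y=\exp(-\|R^\top u\|^2/v).$$
The characteristic function of $u^\top Rz/\sqrt v$ equals $\mathbb EY$ at $\sqrt2$ and $\mathbb EY^2$ at $2$. These values are within $2\delta$ of $e^{-1}$ and $e^{-2}$, so $\mathbb E(Y-e^{-1})^2\le4\delta$. By Markov's inequality,
$$\|R^\top u\|^2=(1\pm O(\delta^{1/4}))\,v\quad\text{with probability at least }1-4\sqrt\delta.\tag{10}$$

Take two lists of $N/2$ vectors in $\{0,1\}^m$, with $m=O(\log N)$. Map each $a$ in the first list to $(a,\mathbf 1-a,0)$ and each $b$ in the second to $(b,0,\mathbf 1-b)$. Scale all points by $\sqrt{\ln(1/t)}$, where $t\in(0,1]$. For the kernel $e^{-\|x-y\|^2/2}$, the entries between the two lists sum to
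$$P(t)=\sum_{a,b}t^{\,m-\langle a,b\rangle}.$$
This is one quarter of the difference between the values of $v$ at $u=(\mathbf 1,\mathbf 1)$ and $u=(\mathbf 1,-\mathbf 1)$. So (10) determines $P(t)$ within $O(N^2\delta^{1/4})$.

The coefficient of $t^m$ in $P$ is the number of orthogonal pairs. The $m$th divided difference at the nodes $t=j/(m+1)$, for $1\le j\le m+1$, recovers it. Errors are amplified by at most $2^m(m+1)^m/m!=N^{O(1)}$. If $\delta=N^{-C}$ with $C$ large enough, rounding gives the exact count with high probability. Thus $O(\log N)$ calls to the sampler solve Orthogonal Vectors, and a cost of $O(N^{2-\zeta})$ would contradict the hypothesis. ∎
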